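# HOW MANY BITS ARE IN THE SIGNS? THE RATE-DISTORTION FUNCTION OF SCALED-SIGN WITH ERROR-FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SignXOR compresses the output of Scaled-sign by comparing consecutive signs and flipping some of them. We ask how far any such second stage can go when gradients are strongly correlated in time. For Gauss–Markov gradients with correlation time $N$, we determine the rate-distortion function of the high-dimensional, steady-state sign stream up to absolute constants, at every distortion below a fixed constant. Lossless coding needs $\Theta((N\log N)^{-1/5})$ bits per coordinate per iteration. Without error-feedback, $\mathcal O(N^{-1/2}\log N)$ bits suffice, so error-feedback makes the signs polynomially more expensive. We propose a coder that attains the optimal order without delay, whereas XOR coding achieves only $\Theta(\log\log N/\sqrt{\log N})$. We also determine the effect of small minibatch noise. As a corollary we prove, in this model, the conjecture that designing quantization and temporal coding jointly beats designing them separately.

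## 1 INTRODUCTION

Communication is often the limiting resource in distributed training. Scaled-sign with error-feedback (Karimireddy et al., 2019; Zheng et al., 2019) reduces a gradient to one bit per coordinate. For a model with a billion parameters, this is still 125MB per message. Consecutive messages are dependent, so one may hope to go well below one bit.

The paper *Compressing gradients in distributed SGD by exploiting their temporal correlation*, which we call the SignXOR paper, pursues this idea. Its encoder records whether each sign agrees with the previous one, turns agreements into disagreements with probability $\alpha$, and compresses the result losslessly. Its experiments show that the signs are balanced, and that the agreement probability $q$ is below $1/2$ and barely responds to the batch size. It closes with the conjecture that quantization and temporal compression work better when designed together.

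This leaves open how much redundancy the sign stream contains. The difficulty is that error-feedback makes each sign depend on the whole gradient history.

We make three contributions. First, we find the order of the number of bits needed to reproduce the sign stream, exactly or with a fraction $D$ of errors. The lower bound covers all codes, and the upper bound is attained by a causal coder, SignPhase. Second, we show that XOR coding and short-memory coders miss this limit, and that reaching it by increasing $\alpha$ inflates the error polynomially. Third, we show that a joint design needs polynomially fewer bits than any lossless second stage, while keeping a smaller error.

**Notation:** We write $\operatorname{frac}(t)=t-\lfloor t\rfloor$, $t_+=\max(t,0)$ and $\operatorname{sgn}(0)=1$. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. Entropy $H$ and mutual information $I$ are in bits, and $H(p)$ is the binary entropy. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

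## 2 RELATED WORK

The closest work on gradients, besides the SignXOR paper, is by Adikari & Draper (2021). They apply predictive coding to momentum-SGD and observe that the savings of a linear predictor vanish under error-feedback. Their Scaled-sign schemes remain at one bit per coordinate. We are not aware of an earlier vanishing upper bound, or a matching lower bound, for the sign stream studied here.

Scaled-sign with a constant scale is a first-order sigma-delta modulator. We use the classical description of such a modulator by rotations of a circle (Gray, 1987). Constant inputs produce Sturmian words, of which there are $\Theta(m^3)$ of length $m$ (Mignosi, 1991). Iwen & Saab (2013) compress sigma-delta streams in order to recover the input vector. Our input keeps changing, and the object to be recovered is the stream itself.

In information theory, Marco & Neuhoff (2010) show that scalar quantization followed by lossless coding is inefficient for highly correlated samples. Their quantizer has no feedback. Berger (1970) treats the Wiener process under squared error, and Peres & Quas (2010) estimate the entropy rate of finite hidden Markov chains with rare transitions. Our coder uses standard linear prediction, and our steady state is built by the backward construction of Loynes (1962).

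## 3 PROPOSED ALGORITHM: SIGNPHASE

**Gradient model:** We consider one link. The $d$ coordinates of its input are independent copies of the stationary process
$$g_k=\sqrt{1-\sigma^2}\,v_k+\sigma z_k,\qquad v_k=\rho v_{k-1}+\sqrt{1-\rho^2}\,\xi_k,\qquad k\in\mathbb Z .$$
The *innovations* $\xi_k,z_k$ are independent standard normal variables. Here $v$ is a slowly changing gradient and $z$ is minibatch noise. The case $\sigma=0$ also describes white Gaussian gradients passed through momentum $\rho$. Put
$$N=\frac1{1-\rho},\qquad \ell=\ln N,\qquad \tau=\frac1{\sqrt{N\ell}},\qquad \nu=\frac{\sigma}{\sqrt\ell}.$$
Throughout, $N$ exceeds a large absolute constant and $\sigma^2\le1/\ell$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $\sigma$.

**Sign stream:** Scaled-sign with error-feedback computes
$$x_k=e_{k-1}+g_k,\qquad s_k=\operatorname{sgn}(x_k),\qquad e_k=x_k-a_ks_k,\tag{1}$$
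with $a_k=\|x_k\|_1/d$. Theorem 1 reduces this, in steady state and for large $d$, to one coordinate with a constant scale $a$. For that coordinate define
$$u_k=\frac12+\frac{e_k}{2a},\qquad \gamma_k=\frac12+\frac{g_k}{2a},\qquad y_k=\frac{1+s_k}2\in\{0,1\}.$$
Then $u_k=u_{k-1}+\gamma_k-y_k$. Define the *phase* by $S_0=\operatorname{frac}(u_0)$ and $S_k-S_{k-1}=\gamma_k$. Whenever $u_{k-1},u_k\in[0,1)$,
$$y_k=\lfloor S_k\rfloor-\lfloor S_{k-1}\rfloor .\tag{2}$$
The signs therefore record when the phase passes an integer. Linear extrapolation predicts the phase $m$ iterations ahead with an error of order
$$\Delta(m)=\tau m^{3/2}+\nu m^{1/2}.$$

---

**Algorithm 1:** SignPhase for one coordinate

**input:** period $m$ and step $\Delta=\Delta(m)$. Write $K_j=\lfloor S_{jm}/\Delta\rfloor$, and send $K_{-1},K_0$ once.

**for** $k=jm+i\ge1$ with $0\le i<m$:

1. If $i=0$, send $K_j-2K_{j-1}+K_{j-2}$ in signed unary code.
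2. Both sides compute $\hat S_k=\Delta\,\big(K_j+\frac im(K_j-K_{j-1})\big)$ and $\theta_k=\operatorname{dist}(\hat S_k,\mathbb Z)/\Delta$.
3. *Lossy mode:* output $\hat y_k=1\{\lfloor\hat S_k\rfloor>\lfloor\hat S_{k-1}\rfloor\}$, where $\hat S_0=\Delta K_0$.
4. *Lossless mode:* encode $Y_k=\lfloor S_k\rfloor-\lfloor\hat S_k\rfloor$. Assign probability $2^{-|n|-1}/(2+\theta_k^2)$ to each integer $n\ne0$, and the rest to $0$. Also entropy-code a flag for the event $y_k\ne1\{\lfloor S_k\rfloor>\lfloor S_{k-1}\rfloor\}$.

---

**Remarks:** Arithmetic coding across the coordinates attains the ideal code length within two bits per iteration, so there is no delay. Each coordinate stores a constant number of scalars. In lossless mode the receiver obtains exactly the original signs.

## 4 THEORETICAL GUARANTEES

We first identify the steady state and its rate-distortion function. We then compare with XOR coding and with a joint design.

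**The steady state:** For each constant scale $a\ge2$, Appendix A.1 constructs a stationary solution of (1). We call $a$ an *equilibrium* if this solution satisfies $\mathbb E|x_0|=a$.

**Theorem 1.** *An equilibrium exists, and every equilibrium satisfies $a=(1-o(1))\sqrt{2\ell}$. Run (1) with $a_k=\|x_k\|_1/d$, starting from the errors of $d$ independent copies of the equilibrium solution and using their gradients. For each fixed $k$, as $d\to\infty$, we have $\mathbb E|a_k-a|\to0$. The expected fraction of signs that differ from those of the copies also tends to zero.*

The proof is in Appendix A.1. From now on, $a$ is an equilibrium.

**The number of bits in the signs:** Let $R_T(D)$ be the minimum of $I(s_{1:T};\hat s_{1:T})/T$ over all $\hat s$ with an expected fraction of errors at most $D$. Let $R(D)=\lim_TR_T(D)$. Then $h=R(0)$ is the entropy rate.

**Theorem 2.** *There is an absolute $D_0>0$ such that*
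$$h\asymp\tau^{2/5}+\nu^{2/3},$$
*and, for $0<D\le D_0$,*
$$R(D)\asymp\min\Big\{\tau^{2/5},\Big(\frac\tau D\Big)^{2/3}\Big\}+\min\Big\{\nu^{2/3},\Big(\frac\nu D\Big)^{2}\Big\}.\tag{3}$$
*SignPhase attains these rates up to an absolute factor.*

Appendices A.2 and A.3 prove the two bounds. For $\sigma=0$ we get $h\asymp(N\ln N)^{-1/5}$. If $\sigma^2$ is inversely proportional to the batch size, the noise contribution falls as its cube root. Flipping fewer than a fraction $h$ of the signs saves at most a constant factor.

The intuition is that $m$ consecutive phases spread around the circle, so $m$ signs reveal the phase to precision $1/m$. A new bit is produced when the prediction error reaches this precision. This happens when $\Delta(m)\approx1/m$.

Both bounds transfer to the adaptive scale in Theorem 1, with $d\to\infty$ before $T\to\infty$. A code for the adaptive stream reproduces the independent copies with a distortion that tends to at most $D$. Since $R_T$ is convex and continuous, it needs at least $R_T(D)$ bits per sign in the limit. Conversely, the sender can code the copies and list the disagreements in $o(d)$ bits per iteration. One floating-point scale per iteration adds nothing in the limit.

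**Limits of XOR coding:** We compare each sign with the encoder's own previous output, as the master does in SignXOR.

**Theorem 3.**

*(a) The agreement probability is $q=\mathbb P(s_1=s_0)=(1+o(1))/\sqrt{\pi\ell}$. Memoryless coding of the XOR bits thus costs $H(q)\asymp\ell^{-1/2}\ln\ell$.*

*(b) Choose the signs in (1) by any rule. Suppose the result is stationary with a constant scale $a'=\mathbb E|x_0|$. Then $p=\mathbb P(s_1=s_0)\ge1/(3a')-3/\lfloor N\rfloor$.*

*(c) For the Scaled-sign stream and every $r\ge1$, we have $H(s_{r+1}\mid s_{1:r})\ge c/(r+\ell)$.*

The proof is in Appendix A.4. By (a), strong positive correlation of gradients appears as negative correlation of signs. Also, $q$ does not depend on $\sigma$ to first order, although $h$ does. By (b), increasing $\alpha$ until $p\le h$ forces the mean error to be at least of order $1/h$, compared with $\sqrt\ell$ for Scaled-sign. By (c), when $h\ell$ is small, a coder that conditions on a window of past signs needs a window of order at least $1/h$ to reach rate $\mathcal O(h)$.

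Error-feedback is responsible for the exponent $1/5$. For $\sigma=0$, the plain sign $\operatorname{sgn}(g_k)$ changes with probability $\arccos(\rho)/\pi$. XOR coding of these signs costs only $\mathcal O(N^{-1/2}\ell)$.

**Joint design:** The receiver can also use $\hat S$ directly, without converting it to signs.

**Corollary 1.** *There is a causal code of rate $\mathcal O(\tau^{2/3}+\nu^2)=\mathcal O(h^{5/3})$ whose accumulated error has root mean square at most $a/2$. Scaled-sign followed by any lossless code has rate at least $h$ and mean absolute accumulated error at least $a-1$.*

The proof is at the end of Appendix A.2.

## 5 CONCLUSIONS AND FUTURE WORK

For correlated gradients, the balanced signs of Scaled-sign can be compressed to a vanishing rate. The rate vanishes slowly because the signs encode the accumulated gradient more precisely than the receiver uses it. A joint design avoids paying for this precision.

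Our results concern a prescribed Gaussian input on one link, started in steady state. We have not proved that the adaptive scale reaches this state from zero error, and we do not model the effect of the iterates on later gradients. These extensions, and the leading constant in $h$, remain open.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

**Construction.** Fix $a\ge2$. Let $S_0$ be uniform on $[0,1)$ and independent of $(v,z)$, and extend $S$ to all times by $S_k-S_{k-1}=\gamma_k$. Each $\operatorname{frac}(S_k)$ is then uniform and independent of $(v,z)$. Define
$$Q_k=\sup_{n\ge0}\big(|g_{k-n+1}+\dots+g_k|-na\big),\qquad\omega=\mathbb P(Q_0>0).$$

The maximal ergodic inequality states that $\mathbb P(\sup_n\frac1n\sum_{k=1}^nf_k>\lambda)\le\mathbb Ef_1/\lambda$ for stationary $f_k\ge0$. Apply it backwards in time to $e^{\pm ag_k}$ with $\lambda=e^{a^2}$. Together with Jensen's inequality, this gives
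$$\omega\le2e^{-a^2/2}<1.\tag{4}$$

By ergodicity, there are arbitrarily early times $j$ with $Q_j=0$. At such a time set $u_j=\operatorname{frac}(S_j)$ and run (1) forward. Considering the two possible signs shows that $e_k-a\le(e_{k-1}-a+g_k-a)_+$. Iterating this inequality and its mirror image gives
$$|e_k|\le a+Q_k.\tag{5}$$

Now $u_k-S_k$ is an integer, and almost surely no $S_k$ is an integer. Hence $u_k=\operatorname{frac}(S_k)$ whenever $Q_k=0$. Different starting times therefore give the same solution, which is stationary. Identity (2) holds whenever $Q_{k-1}=Q_k=0$.

Let $\mathcal F_k$ be generated by $\operatorname{frac}(S_k)$ and $(v_j,z_j)_{j\le k}$. It determines the solution up to time $k$ and is independent of later innovations.

**Equilibrium.** Write $\Psi(a)=\mathbb E|x_0|$ and $G_n=g_1+\dots+g_n$. We have $\operatorname{Var}G_n\le2Nn$. A centered normal variable $X$ of variance at most $V$ satisfies $\mathbb E(|X|-t)_+\le\sqrt Ve^{-t^2/(2V)}$ for $t\ge0$. Bound the terms $n\le4N$ in $Q_0$ by a single sum of at most $4N$ variables $(|g_j|-a)_+$, and the other terms individually. This gives
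$$\mathbb EQ_0\le4Ne^{-a^2/2}+\sum_{n>4N}\sqrt{2Nn}\,e^{-na^2/(4N)}\le4Ne^{-a^2/2}+CN^2e^{-a^2}.$$
By (5) and the uniform phase, $\Psi(a)\le a/2+a\omega+\mathbb EQ_0+1$. Thus $\Psi(a)\le a/2+C<a$ for $a\ge\sqrt{2\ell}$.

In the other direction,
$$x_n-x_0=G_n-a\sum_{k=0}^{n-1}s_k,\tag{6}$$
so $2\Psi(a)\ge\mathbb E(|G_n|-na)_+\ge n\,\mathbb P(|G_n|/n>a+1)$. Take $n=\lfloor N/\ell\rfloor$. All correlations among $g_1,\dots,g_n$ are at least $(1-1/\ell)^2$, and so is the variance of $G_n/n$. For fixed $\epsilon\in(0,1)$ and $2\le a\le(1-\epsilon)\sqrt{2\ell}$, the Gaussian tail gives
$$\Psi(a)\ge N^{1-(1-\epsilon)^2-o(1)}>a.$$

It remains to check that $\Psi$ is continuous. A starting time $j<0$ that is valid for scale $2$ is valid for every larger scale. At a fixed scale, almost surely no $S_k$ is an integer and hence no $x_k$ is zero. So $x_0$ is almost surely continuous in the scale at that point. Dominated convergence applies by (5), since $Q_k$ decreases in $a$.

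The intermediate value theorem now gives an equilibrium, and the two bounds locate all equilibria. By (4), every equilibrium has
$$\omega\le N^{-1+o(1)}.\tag{7}$$

**High dimension.** Mark the adaptive system with tildes and fix a coordinate. Suppose that $\mathbb E|\tilde x_k-x_k|\to0$, which is trivial for $k=1$. Exchangeability and the law of large numbers give $\mathbb E|\tilde a_k-a|\to0$. Since $x_k\neq0$ almost surely, $\mathbb P(\tilde s_k\ne s_k)\to0$. The inequality
$$|\tilde x_{k+1}-x_{k+1}|\le|\tilde x_k-x_k|+|\tilde a_k-a|+2a\,1\{\tilde s_k\ne s_k\}$$
completes the induction. $\square$

## A.2 PROOF OF THEOREM 2: UPPER BOUND

For $0\le D\le1$, let $t_D$ be the solution of $\Delta(t)=\max(D,1/t)$. We will use
$$\sqrt\Lambda\,\Delta(t)\le\Delta(\Lambda t)\le\Lambda^{3/2}\Delta(t)\qquad(\Lambda\ge1).\tag{8}$$
Keeping only one of the two terms of $\Delta$ gives the solutions $\max\{\tau^{-2/5},(D/\tau)^{2/3}\}$ and $\max\{\nu^{-2/3},(D/\nu)^2\}$. The second is infinite if $\nu=0$. The value $t_D$ lies between their minimum and a quarter of it. Theorem 2 is therefore the statement $R(D)\asymp1/t_D$. Since $\nu\le1/\ell$, we also have
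$$\ell^{2/3}/4\le t_0\le t_D\le(N\ell)^{1/3},\qquad t_0\le(N\ell)^{1/5}.\tag{9}$$

**Lemma 1.** *For $0\le i\le m$, the variable $W=S_{k+i}-S_k-\frac im(S_k-S_{k-m})$ satisfies $\|W\|_2\le C\Delta(m)$.*

*Proof.* The variable $2aW$ is a linear combination of at most $2m$ gradients $g_l$ with $|l-k|\le m$. Its coefficients lie in $[-1,1]$ and sum to zero. We may thus replace each $v_l$ by $v_l-v_k$, whose norm is at most $\sqrt{2m/N}$. Hence $2a\|W\|_2\le2m\sqrt{2m/N}+\sigma\sqrt{2m}$. Finally, $a\asymp\sqrt\ell$. $\square$

By Lemma 1, line 1 of Algorithm 1 costs at most $C$ bits per period in expectation. Rounding changes the extrapolation by at most $2\Delta$, so
$$|S_k-\hat S_k|\le\Delta X_k,\qquad X_k=2+|W|/\Delta,\qquad\mathbb EX_k^2\le C,$$
where $W$ is the extrapolation error from time $jm$. The variable $X_k$ depends only on the gradients. It is therefore independent of $V_k=\operatorname{dist}(S_k,\mathbb Z)/\Delta$, which has density at most $2\Delta$.

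If $Y_k\ne0$, an integer separates $S_k$ from $\hat S_k$. In that case $V_k\le X_k$ and $\theta_k\le X_k$.

**Case $D\le1/t_0$.** Here $t_D=t_0$. Use lossless mode with $m=\lceil t_0\rceil$, so that $\Delta\le C/t_0\le1$.

If $Y_k\ne0$, then $|Y_k|\le1+X_k$, and its code length is at most $\log_2(2+X_k^2)+X_k+2\le CX_k$. If $Y_k=0$, then $\theta_k\ge(V_k-X_k)_+$ bounds the length by
$$\log_2\Big(1+\frac1{1+\theta_k^2}\Big)\le\frac2{1+(V_k-X_k)_+^2}.$$
Integrating over $V_k$, the expected length is at most $2\Delta\,\mathbb E(CX_k^2+2X_k+\pi)\le C\Delta$. The flag costs at most $H(2\omega)$, which is $o(1/t_0)$ by (7) and (9). The total rate is at most $C/t_0$.

**Case $D>1/t_0$.** Here $\Delta(t_D)=D$. In lossy mode,
$$\mathbb P(\hat y_k\ne y_k)\le\mathbb P(Y_k\ne0)+\mathbb P(Y_{k-1}\ne0)+2\omega\le C\Delta(m)+2\omega.$$
Take $m=\lfloor ct_D\rfloor$ with $c$ small. By (7)–(9), the distortion is at most $D$ and the rate is at most $C/t_D$. $\square$

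*Proof of Corollary 1.* Use lines 1–2 with $m=\lfloor ct_1\rfloor$, and decode $\hat g_k=2a(\hat S_k-\hat S_{k-1})-a$. The variable $\hat e_k=2a(S_k-\hat S_k)$ satisfies $\hat e_k=\hat e_{k-1}+g_k-\hat g_k$, so it is the accumulated error. For small $c$, (8) gives $\|\hat e_k\|_2\le Ca\Delta(m)\le a/2$. The rate is at most $C/t_1\asymp\tau^{2/3}+\nu^2$, which is $\mathcal O(h^{5/3})$ by Theorem 2. For Scaled-sign, $\mathbb E|e_k|\ge\mathbb E|x_{k+1}|-\mathbb E|g_{k+1}|\ge a-1$. $\square$

## A.3 PROOF OF THEOREM 2: LOWER BOUND

We show that two futures of the same past produce many different signs. The first step is to show that the phases spread around the circle.

**Lemma 2.** *Let $m\le N/2$, and condition on the innovations after time $0$. Let $A_1,\dots,A_m$ be fixed arcs of $\mathbb R/\mathbb Z$ with lengths $p_k$. Then $Z=\sum_k1\{S_k\in A_k\}$ has mean $M=\sum_kp_k$, and*
$$\operatorname{Var}Z\le M+16a(1+\ln m)\sum_kp_k^2.$$

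*Proof.* The remaining randomness is $(S_0,v_0)$. For $l<k$, the phase $S_l$ is uniform modulo one and independent of $S_k-S_l$. This difference is normal with standard deviation
$$\frac{\sqrt{1-\sigma^2}}{2a}\sum_{i=l+1}^k\rho^i\ge\frac{k-l}{8a}.$$
A unimodal density $f$ satisfies $\sum_{n\in\mathbb Z}f(t+n)\le1+\max f$. The covariance of the two indicators is therefore at most $8ap_kp_l/(k-l)$. Sum over pairs, using $2p_kp_l\le p_k^2+p_l^2$. $\square$

**Lemma 3.** *There are absolute $c_0,C_0>0$ with the following property. Suppose that $\ell^{2/3}/4\le m\le N/2$ and $C_0/m\le\Delta(m)\le1/C_0$. Let $y,y'$ be two solutions that share $\mathcal F_0$ and have independent innovations afterwards. Then their Hamming distance satisfies*
$$\mathbb P\big(d_H(y_{1:m},y'_{1:m})\le c_0m\Delta(m)\big)\le1/16.$$

*Proof.* Write $\Delta=\Delta(m)$ and $\delta_k=S'_k-S_k$. The variables $\delta_k$ depend only on innovations after time $0$. The two solutions have the same extrapolation from the past, so Lemma 1 gives $\|\delta_k\|_2\le C\Delta$.

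*The phases separate.* The sum $2a\sum_{k=1}^m\delta_k$ is centered normal. In it, $z_i'-z_i$ has coefficient $\sigma(m-i+1)$, and $\xi'_i-\xi_i$ has coefficient
$$\sqrt{(1-\sigma^2)(1-\rho^2)}\sum_{l=i}^m(m-l+1)\rho^{l-i}\ge\frac{c(m-i+1)^2}{\sqrt N}.$$
Thus $\sum_k\delta_k$ has standard deviation at least $cm\Delta$. For an absolute $c_1>0$, it follows that $\sum_k|\delta_k|\ge2c_1m\Delta$ with probability at least $0.99$.

Put $p_k=|\delta_k|\,1\{|\delta_k|\le1/8\}$ and $M=\sum_kp_k$. The discarded terms have total expectation at most $8\sum_k\mathbb E\delta_k^2\le Cm\Delta^2$. For large $C_0$, Markov's inequality gives
$$\mathbb P(M\ge c_1m\Delta)\ge0.98.$$

*Integers fall between the phases.* Call $k$ a *hit* if $|\delta_k|\le1/8$ and $\lfloor S_k\rfloor\ne\lfloor S'_k\rfloor$. Given both sets of innovations, this means that $S_k$ lies in a fixed arc of length $p_k$. Let $Z$ be the number of hits. Lemma 2 and Chebyshev's inequality give
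$$\mathbb P\big(Z<M/2,\ M\ge c_1m\Delta\big)\le\frac4{c_1m\Delta}+\frac{Ca(1+\ln m)}{c_1^2m}.$$
This is at most $0.01$ for large $C_0$ and $N$, because $a\le\sqrt{2\ell}$ and $m\ge\ell^{2/3}/4$.

*Most hits change a sign.* Call $k$ *bad* if $|\delta_{k-1}|>1/8$, or $|g_k|>a/2$, or one of $Q_{k-1},Q_k,Q'_{k-1},Q'_k$ is positive. Consider a hit that is not bad. Then $S_k$ is within $1/8$ of an integer and $\gamma_k\in[1/4,3/4]$, so $\operatorname{dist}(S_{k-1},\mathbb Z)\ge1/8$. Hence $\lfloor S_{k-1}\rfloor=\lfloor S'_{k-1}\rfloor$ almost surely, and (2) gives $y_k\ne y'_k$.

Badness depends only on the two gradient sequences. Given these, $k$ is a hit with probability $p_k$. By Cauchy–Schwarz, the expected number of bad hits is at most
$$Cm\Delta\,\big(\Delta^2+a^{-2}+\omega\big)^{1/2}.$$
For large $C_0$ and $N$, there are thus at most $c_1m\Delta/4$ bad hits with probability at least $0.99$.

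Altogether, $d_H\ge c_1m\Delta/4$ with probability at least $0.96$. Take $c_0=c_1/5$. $\square$

**From separation to information.** Put $D'=\max(D,1/t_D)$ and $m=\lceil\Lambda t_D\rceil$, where $\Lambda\ge1$ is an absolute constant with $\Lambda^{3/2}\ge C_0$ and $c_0\sqrt\Lambda\ge16$. By (8),
$$\sqrt\Lambda\,D'\le\Delta(m)\le(2\Lambda)^{3/2}D',\qquad m\Delta(m)\ge\Lambda^{3/2}.$$
By (9), Lemma 3 applies once $D_0$ is small and $N$ is large.

Let $T=Jm$, and let $\hat y$ have distortion at most $D$. Realize it as conditionally independent of everything else given $y_{1:T}$. Write $y^{(j)}$, $\hat y^{(j)}$ and $\Xi_j$ for the bits, reconstruction and innovations in block $j$. Data processing and the chain rule give
$$I(y_{1:T};\hat y)\ge\sum_{j=1}^JI\big(\Xi_j;\hat y^{(j)}\mid\mathcal F_{(j-1)m}\big).\tag{10}$$

At least half the blocks have distortion at most $2D'$. For such a block, consider the event
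$$E=\{d_H(y^{(j)},\hat y^{(j)})\le c_0m\Delta(m)/2\}.$$
Markov's inequality gives $\mathbb P(E)\ge1-4/(c_0\sqrt\Lambda)\ge3/4$.

Let $\mathbb P^\otimes$ be the law that makes $\Xi_j$ and $\hat y^{(j)}$ conditionally independent given $\mathcal F_{(j-1)m}$, with the same conditional marginals. By Jensen's inequality, $\mathbb P^\otimes(E)^2$ is at most the probability that two independent futures are both within $c_0m\Delta(m)/2$ of the same reconstruction. The triangle inequality and Lemma 3 bound this by $1/16$. Hence $\mathbb P^\otimes(E)\le1/4$.

The $j$th term of (10) is the relative entropy of $\mathbb P$ with respect to $\mathbb P^\otimes$. By Pinsker's inequality it is at least $1/2$. Therefore $R_T(D)\ge1/(4m)\ge c/t_D$. Letting $J\to\infty$ completes the proof. $\square$

## A.4 PROOF OF THEOREM 3

**(a)** The signs $s_1,s_2$ agree exactly when $y_1+y_2\ne1$. Outside an event of probability at most $3\omega$,
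$$y_1+y_2=\Big\lfloor S_0+1+\frac{g_1+g_2}{2a}\Big\rfloor.$$
Averaging over $S_0$ gives
$$q=\mathbb E\min\Big\{1,\frac{|g_1+g_2|}{2a}\Big\}+\mathcal O(\omega)=(1+o(1))\frac{\sqrt{2/\pi}}a.$$
Theorem 1 gives the claim.

**(b)** Take $n=\lfloor N\rfloor$. All correlations among $g_1,\dots,g_n$ are at least $(1-\sigma^2)/e\ge1/4$, so $\mathbb E|G_n|\ge n/3$. The identity
$$2\sum_{k=0}^{n-1}s_k=s_0+s_{n-1}+\sum_{k=1}^{n-1}(s_k+s_{k-1})$$
gives $\mathbb E|\sum_{k=0}^{n-1}s_k|\le1+np$. Identity (6) holds for any sign rule, so $n/3\le a'(3+np)$.

**(c)** For $r\ge N^{1/4}$, the claim follows from $h\ge c\tau^{2/5}$. By monotonicity in $r$, it suffices to treat $\ell\le r\le N^{1/4}$.

Let $H_n=H(y_{1:n}\mid v,z)$, where we condition on the whole two-sided sequences. By stationarity, the increments of $H_n$ are nonincreasing. For $n>r$ we thus have
$$H(y_{r+1}\mid y_{1:r})\ge H_{r+1}-H_r\ge(H_n-H_r)/n.\tag{11}$$

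The gradients determine the points $S_0-S_k$, $0\le k\le n$. These cut the circle into at most $n+1$ arcs. Let $\Gamma$ be the length of the arc that contains $S_0$. If $Q_0=\dots=Q_n=0$, then (2) puts the possible words $y_{1:n}$ in bijection with these arcs. Hence
$$H_n=\mathbb E\log_2(1/\Gamma)+\mathcal O(n^2\omega).$$
The error term is $o(1)$ for $n\le N^{1/3}$. In particular, $H_r\le\log_2(r+1)+o(1)$.

If $\Gamma>2t/n$, then one of the arcs $(0,t/n)$ and $(-t/n,0)$ contains none of $S_1,\dots,S_n$. Lemma 2 and Chebyshev's inequality give
$$\mathbb P(n\Gamma>2t)\le\frac2t+\frac{32a(1+\ln n)}n,\qquad1\le t\le n/2.$$
Integrating against $dt/t$ yields $\mathbb E\ln(n\Gamma)\le C+Ca(\ln n)^2/n\le C$ for $n\ge\ell$. Thus $H_n\ge\log_2n-C$ for $\ell\le n\le N^{1/3}$.

Take $n$ to be a large absolute multiple of $r$. Then $H_n-H_r\ge1$, and (11) proves the claim. $\square$
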